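# NEARLY OPTIMAL TUNING OF A RANDOMIZED BAYESIAN ESTIMATOR FOR DISCRETELY OBSERVED SCALAR DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate the posterior mean given $N$ equally spaced observations of a uniformly elliptic scalar diffusion with an identifiable parameter in a compact interval. The coefficients have Hölder smoothness $s\ge0$ in the state ($s=0$ means measurable) and are twice differentiable in the parameter. The drift grows at most linearly, and the data satisfy a mild tail condition. For $n$ polynomial in $N$, we construct a randomized estimator that reads the coefficients at $O(n)$ states in total and has almost sure error $n^{-s-1/2}$, up to a power of $\ln N$. For $n\ge N^{1/(2s+1)}$ no method does better uniformly over such models, up to logarithms, and $N^{1/(2s+1)}$ is the critical budget for the accuracy $N^{-1/2}$. For smooth coefficients, $N^\epsilon$ evaluations give any prescribed polynomial accuracy. In comparison, the kernel estimator of Kohatsu-Higa, Vayatis and Yasuda is tuned with about $N^{9/2}$ Euler steps for the accuracy $N^{-1/2+\epsilon}$. We also sharpen their convergence theorem for general Markov chains.

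*Mathematics Subject Classification.* 65C30, 62F15, 65Y20.
*Key words and phrases.* Diffusion process, Bayesian estimation, randomized algorithm, parameter tuning.

## 1. Introduction

Let $Y_0,\dots,Y_N$ be observations of a Markov chain with transition density $p_{\theta_0}$. Given an initial density $\mu_\theta$ and a prior density $\pi$, we want to compute

$$E_N[f]:=\frac{\int f(\theta)e^{\ell_N(\theta)}\mu_\theta(Y_0)\pi(\theta)d\theta}{\int e^{\ell_N(\theta)}\mu_\theta(Y_0)\pi(\theta)d\theta},\qquad \ell_N(\theta):=\sum_{i=1}^N\ln p_\theta(Y_{i-1},Y_i). \tag{1}$$

When $p_\theta$ is not explicit, one replaces $\ell_N$ by a computable $\hat\ell_N$ and obtains an estimator $\hat E_N[f]$. The tuning problem asks how the effort spent on $\hat\ell_N$ must grow with $N$.

Kohatsu-Higa, Vayatis and Yasuda [11] estimate $p_\theta$ by applying a Gaussian kernel to simulated paths. Their main result, Theorem 6.12, gives a tuning for which $|\hat E_N[f]-E_N[f]|=O(N^{-1/2+\epsilon})$ almost surely. Their guiding example is a scalar elliptic diffusion with smooth coefficients. There, their conditions (30) and (36) call for more than $N^{3-6\epsilon}$ paths per observation, each with $\sqrt N$ Euler steps. One value of the likelihood thus reads the coefficients about $N^{9/2}$ times or more.

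We determine, up to logarithms, how many readings are needed. For identifiable, uniformly elliptic scalar diffusions with coefficients of smoothness $s\geq 0$ (Assumptions 2.1 and 3.1), we prove the following.

* With $O(n)$ states for the whole sample, and $n$ polynomial in $N$, one attains the error $n^{-s-1/2}$ up to logarithms (Theorem 3.2). Each value of the likelihood takes $N+n$ arithmetic operations, again up to logarithms.
* Hence $N^{1/(2s+1)}$ states, times a power of $\ln N$, give the error $o(N^{-1/2})$ and recover the posterior in total variation. For every $s>0$ this is a vanishing number of states per observation. For smooth coefficients, $N^\epsilon$ evaluations give the error $O(N^{-a})$, for any prescribed $a$ and $\epsilon$ (Corollary 3.3).
* The exponent $1/(2s+1)$ is minimax optimal among all adaptive randomized methods, and so is the rate $n^{-s-1/2}$ when $n\ge N^{1/(2s+1)}$ (Theorem 3.4).

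These results concern a new estimator, which uses the coefficients of the equation, as the Euler scheme does. For general Markov chains and arbitrary $\hat\ell_N$, including the kernel estimator, Theorem 2.2 extends Theorem 2.3 of [11] to accuracies beyond $N^{-1/2}$. As in [11], we regard $\mu_\theta(Y_0)$ as known and do not count the cost of integrating in $\theta$. Our powers of $\ln N$ are large, and we make no claim about performance at moderate $N$.

Simulated likelihoods have been studied by Kristensen and Shin [14], with bias corrections by Kristensen and Salanié [13]. For diffusions that can be simulated exactly, Beskos, Papaspiliopoulos and Roberts [4] arrive at $N^{1/2}$ replicates per observation. These methods simulate at least once for each observation. Deterministic alternatives include the solution of the forward equation [15, 18] and the expansions of [1, 6], which rely on smooth coefficients. Höök and Lindström [9] compute the moments in a quasi-likelihood at a cost sublinear in $N$. We know of no earlier determination of the minimal budget for (1).

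The rate $n^{-s-1/2}$, and the device of correcting an interpolant at random points, go back to Bakhvalov [3] for integrals. See [8] for ordinary differential equations, and [16, 17] for the complexity of expectations of diffusions. Subsampling a log-likelihood with control variates is used in [19]. The stability of transition densities under changes of the coefficients is studied in [12, 5]. In [12] the perturbation is small in Hölder and $L^q$ norms, and the error is compared with a Gaussian density. We need a bound relative to the density itself, for perturbations of which only the primitives are small.

**Idea of the Proof.** We interpolate the coefficients on $n$ cells and add one random correction per cell. The pointwise error is of order $n^{-s}$, but the error in the primitives is of order $n^{-s-1/2}$. Proposition 5.3, the core of the paper, shows that only the primitives matter for the logarithm of the heat kernel, even in its tails. To prove it, we dominate each short-time error by the true kernel at a slightly later time, and then return to the original time using analyticity. A covariance identity carries the estimate over to the posterior. For the lower bound, we shift the drift on the cells that a method has not inspected.

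Section 2 gives the general framework, and Section 3 states the results for diffusions. Section 4 proves the general theorem and Section 5 the stability estimates. Section 6 proves the tuning and its optimality. The Appendix counts arithmetic operations.

## 2. Framework and a General Convergence Result

**Notation.** We write $\mathrm{Lip}(f)$ for the Lipschitz constant of $f$, and $d_{TV}(P,P')=\sup_B|P(B)-P'(B)|$. The positive constants $C,c$ may change from line to line.

### 2.1. Framework

Let $\Theta$ be a compact interval and $\theta_0\in\Theta$. The transition densities $p_\theta(y,z)$ on $\mathbb R$ are positive and jointly measurable. Put $\zeta(\theta)=\mu_\theta(Y_0)\pi(\theta)$. Let $\Pi_N$ and $\hat\Pi_N$ be the probability measures with densities proportional to $e^{\ell_N}\zeta$ and $e^{\hat\ell_N}\zeta$.

**Assumption 2.1.**

1. *(Prior) Almost surely, $\zeta>0$ and $Z:=\sup\zeta/\inf\zeta<\infty$.*
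2. *(Identifiability) There is a function $c_1\ge0$ such that, for all $\theta$ and $y$,*
$$\int|p_\theta(y,z)-p_{\theta_0}(y,z)|dz\ge c_1(y)|\theta-\theta_0|,$$
*and $\liminf_N N^{-1}\sum_{i<N}c_1(Y_i)^2>0$ a.s.*

Neither stationarity nor mixing is required.

### 2.2. A General Convergence Result

We use two conditions on measurable functions $\ell$ and $r$, required for all $\theta,\theta'\in\Theta$:

$$|\ell(\theta)-\ell(\theta')|\le N^2|\theta-\theta'|+1, \tag{2}$$

$$|r(\theta)-r(\theta')|\le\delta\,(N|\theta-\theta'|+1). \tag{3}$$

**Theorem 2.2.** *Let Assumption 2.1 hold. Suppose that a.s., for large $N$, $\ell_N$ satisfies (2) and $\hat\ell_N-\ell_N$ satisfies (3) with a possibly random $\delta=\delta_N\le1$. Then there is a finite random variable $\Xi$ such that a.s., for large $N$ and all $f$ with $\mathrm{Lip}(f)\le1$,*

$$|E_N[f]-f(\theta_0)|\le\Xi\sqrt{\frac{\ln N}N},\qquad|\hat E_N[f]-E_N[f]|\le\Xi\,\delta_N\ln N,$$

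$$d_{TV}(\hat\Pi_N,\Pi_N)\le\Xi\,\delta_N\sqrt{N\ln N}.$$

This contains Theorem 2.3 of [11]. Indeed, parts (1)–(4) of Assumption 2.2 there imply our Assumption 2.1, by the ergodic theorem. Part (5) gives $E\sup_\theta|\partial_\theta\ln p_\theta(Y_0,Y_1)|<\infty$, and hence (2). Part (6) gives $\delta_N=O(N^{-1/2+\epsilon})$.

## 3. The Diffusion Case

### 3.1. Hypotheses

After rescaling time, let $Y_i=X_i$, where $X$ is the weak solution, unique in law, of

$$dX_t=b_\theta(X_t)dt+\sigma_\theta(X_t)dW_t$$

with $\theta=\theta_0$. Put $\rho_\theta=2/\sigma_\theta^2$ and $\beta_\theta=2b_\theta/\sigma_\theta^2$. The generator is then $\rho_\theta^{-1}(\partial_x^2+\beta_\theta\partial_x)$. Let $\|g\|_{s,R}$ be the $C^s$ norm of $g$ on $[-R,R]$. For $s=0$ it is the supremum norm, and $g$ need only be Borel.

**Assumption 3.1.** *There are $s\ge0$ and $K\ge2$ such that the following hold.*

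1. *(Ellipticity and growth) $K^{-1}\le\rho_\theta\le K$ and $|\beta_\theta(x)|\le K(1+|x|)$.*
2. *(Regularity) For $g\in\{\rho,\beta\}$, the map $\theta\mapsto g_\theta(x)$ is $C^2$, and for all $\theta$ and $R\ge1$,*
$$\|g_\theta\|_{s,R}+\|\partial_\theta g_\theta\|_{s,R}+\|\partial_\theta^2g_\theta\|_{0,R}\le KR^K.$$
3. *(Tails) Almost surely, $\max_{0\le i\le N}|Y_i|\le(\ln N)^2$ for large $N$.*

Part 3 holds if $\sup_iEe^{c|Y_i|}<\infty$ for some $c>0$, so it is weaker than the Gaussian moment assumed in [11]. Parts 1 and 2 hold for every $s$ when $b,\sigma$ are smooth with bounded derivatives and $\sigma$ is bounded above and away from zero.

For a pair $\mathbf a=(\rho,\beta)$ of bounded coefficients with $\inf\rho>0$, we write the transition density as $q_t[\mathbf a](y,z)\rho(z)$, with $q_t[\mathbf a]$ continuous. In (1) we use the corresponding version $p_\theta(y,z)=q_\theta(y,z)\rho_\theta(z)$, with $q_\theta$ continuous. Both are constructed in Section 5.

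### 3.2. The estimator

Set $R=\lceil\ln N\rceil^2$ and $D=R^2$. Divide $[-D,D]$ into $n$ cells of length $h=2D/n$. Let $\mathcal Ig$ be the piecewise polynomial of degree $\lfloor s\rfloor$ that interpolates $g$ at $\lfloor s\rfloor+1$ equally spaced interior points of each cell.

Draw $U_j$ uniformly in the $j$-th cell and $I_j$ uniformly in $\{1,\dots,N\}$, for $j\le n$, independently of each other and of the data. Define

$$\hat g=\mathcal Ig+(g-\mathcal Ig)(U_j)\quad\text{on the $j$-th cell}.$$

For $s<1$ this simply freezes $g$ at $U_j$. Let $\hat{\mathbf a}_\theta$ equal $(\hat\rho_\theta,\hat\beta_\theta)$ on $[-D,D]$ and $(1,0)$ elsewhere. Our log-likelihood is

$$\hat\ell_N(\theta)=\sum_{i=1}^N\ln q_1[\hat{\mathbf a}_\theta](Y_{i-1},Y_i)+\sum_{i=1}^N(\mathcal I\ln\rho_\theta)(Y_i)+\frac Nn\sum_{j=1}^n(\ln\rho_\theta-\mathcal I\ln\rho_\theta)(Y_{I_j}). \tag{4}$$

We put $\hat\ell_N=0$ if some $|Y_i|>R$, or if $\inf_{\theta,x}\hat\rho_\theta(x)\le0$. Formula (4) reads the coefficients at no more than $(\lfloor s\rfloor+3)n$ states, the same for every $\theta$.

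### 3.3. Results

Operations are counted in exact real arithmetic, including elementary functions and integer parts.

**Theorem 3.2 (Main theorem).** *Let Assumptions 2.1 and 3.1 hold, and let $N^{1/\nu}\le n\le N^\nu$ for a fixed $\nu\ge1$. There is $\kappa=\kappa(s,K,\nu)$ such that a.s., for large $N$ and all $f$ with $\mathrm{Lip}(f)\le1$,*

$$|\hat E_N[f]-E_N[f]|\le\frac{(\ln N)^\kappa}{n^{s+1/2}},\qquad d_{TV}(\hat\Pi_N,\Pi_N)\le\frac{(\ln N)^\kappa\sqrt N}{n^{s+1/2}}. \tag{5}$$

*For each $\theta$, (4) can be computed in $O((N+n)(\ln N)^\kappa)$ operations, accurately enough for (5) to remain valid.*

*If $c_1$ is a positive constant and $Z$ is bounded by a constant, then (5) holds for $N\ge N_0$ outside an event of probability at most $CN^{-2}+P(\max_{i\le N}|Y_i|>R)$. Here $C$ and $N_0$ depend only on these two constants and on $s,K,\nu,\Theta$.*

**Corollary 3.3.** *Let Assumptions 2.1 and 3.1 hold, and let $f$ be Lipschitz.*

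(i) *For a sufficiently large $\kappa'$ and $n=\lceil N^{1/(2s+1)}(\ln N)^{\kappa'}\rceil$, almost surely*
$$\sqrt N\,|\hat E_N[f]-E_N[f]|\to0,\qquad d_{TV}(\hat\Pi_N,\Pi_N)\to0,\qquad\hat E_N[f]-f(\theta_0)=O\big(\sqrt{\ln N/N}\big).$$

(ii) *Suppose also that $b,\sigma$ are $C^\infty$ in $(\theta,x)$, with derivatives of polynomial growth in $x$, uniformly in $\theta$. For all $a,\epsilon>0$ there is an estimator that evaluates $b,\sigma$ at $O(N^\epsilon)$ points $(\theta,x)$ in total, and for which both errors in (5) are $O(N^{-a})$ a.s.*

To state the converse, we define a *method with budget $n$*. It receives the data and an independent random seed, and chooses states $x_1,\dots,x_n$ one after another. After choosing $x_k$, it is told the entire functions $\theta\mapsto b_\theta(x_k),\sigma_\theta(x_k)$. Its choices and its output $\hat T$ are arbitrary measurable functions of what it has seen. This covers any procedure that accesses the coefficients through $n$ Euler steps in total.

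Let $\mathcal F_s$ be the class of models

$$\sigma_\theta=1,\qquad b_\theta(x)=-x+\theta+v(x),\qquad v\text{ 1-periodic},\quad\|v\|_{s,1}\le\epsilon_0,$$

with $\Theta=[-\epsilon_0,\epsilon_0]$, the uniform prior and $Y_0\sim\mathcal N(0,1)$. Here $\epsilon_0$ is a small absolute constant. We will see that the last assertion of Theorem 3.2 applies uniformly on $\mathcal F_s$.

**Theorem 3.4.** *Fix $s\ge0$ and $\nu\ge1$, and let $f(\theta)=\theta$. There is $\kappa$ with the following property. For large $N$, every $1\le n\le N^\nu$ and every method with budget $n$, some model in $\mathcal F_s$ and some $\theta_0\in\Theta$ satisfy*

$$P\left(|\hat T-E_N[f]|\ge\frac{(\ln N)^{-\kappa}}{\sqrt n\,\big(n\vee N^{1/(2s+1)}\big)^{s}}\right)\ge\frac13 .$$

*The same statement holds with $\theta_0$ in place of $E_N[f]$.*

Thus the first bound in (5) is optimal up to logarithms when $n\ge N^{1/(2s+1)}$. Moreover, the accuracy $N^{-1/2+\epsilon}$ of [11] cannot be attained uniformly on $\mathcal F_s$ with $n\le N^{1/(2s+1)-3\epsilon}$. For $s>0$ we do not determine the optimal rate below the threshold.

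## 4. Proof of Theorem 2.2

The first lemma is deterministic.

**Lemma 4.1.** *Let $N\ge3$, $\gamma>0$ and $\delta\in[0,1]$. Suppose that $\ell$ and $r$ satisfy (2), (3) and*

$$\int_\Theta\exp\Big\{\tfrac12\big(\ell(\theta)-\ell(\theta_0)\big)+\gamma N(\theta-\theta_0)^2\Big\}d\theta\le N^2. \tag{6}$$

*For $t\in[0,1]$, let $\Pi^t$ have density proportional to $e^{\ell+tr}\zeta$. There is $C=C(\gamma,Z,\Theta)$ such that*

$$\frac{d\Pi^t}{d\theta}\le N^Ce^{-\gamma N(\theta-\theta_0)^2}\quad\text{for }|\theta-\theta_0|\ge\delta/\gamma, \tag{7}$$

*and, whenever $\mathrm{Lip}(f)\le1$,*

$$|\Pi^0f-f(\theta_0)|\le C\sqrt{\ln N/N},\quad|\Pi^1f-\Pi^0f|\le C\delta\ln N,\quad d_{TV}(\Pi^1,\Pi^0)\le C\delta\sqrt{N\ln N}.$$

*Proof.* On intervals of length $|\Theta|N^{-2}$, the exponent in (6) oscillates by at most $C$. Therefore

$$\ell(\theta)-\ell(\theta_0)\le C\ln N-2\gamma N(\theta-\theta_0)^2 .$$

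The function $\ell+tr$ also has bounded oscillation on such intervals, so $\int e^{\ell+tr}d\theta\ge cN^{-2}e^{(\ell+tr)(\theta_0)}$. With (3), this bounds the density of $\Pi^t$ by

$$N^C\exp\{\delta N|\theta-\theta_0|-2\gamma N(\theta-\theta_0)^2\},$$

and (7) follows. Consequently

$$V:=\sup_t\int(\theta-\theta_0)^2d\Pi^t\le C\big(\delta^2+N^{-1}\ln N\big).$$

The case $r=0$, $\delta=0$ gives the first estimate.

If $\delta\ge N^{-1/2}$, then $|\Pi^1f-\Pi^0f|\le2\sqrt V\le C\delta\sqrt{\ln N}$, and the total variation bound is trivial.

If $\delta<N^{-1/2}$, then $V\le CN^{-1}\ln N$. By (3), the standard deviation of $r$ under $\Pi^t$ is at most $\delta(N\sqrt V+1)\le C\delta\sqrt{N\ln N}$. For bounded $g$ we have $\frac d{dt}\Pi^tg=\mathrm{Cov}_{\Pi^t}(g,r)$. Apply the Cauchy–Schwarz inequality with $g=f$, and then with $g$ an indicator. □

The next lemma is a Markov version of the Hellinger bound of [10].

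**Lemma 4.2.** *Under the inequality in Assumption 2.1 (2), with probability at least $1-|\Theta|N^{-2}$,*

$$\int_\Theta\exp\Big\{\tfrac12\big(\ell_N(\theta)-\ell_N(\theta_0)\big)+\tfrac18(\theta-\theta_0)^2\sum_{i<N}c_1(Y_i)^2\Big\}d\theta\le N^2 .$$

*Proof.* Any two densities satisfy

$$\int\sqrt{pp'}\le\big(1-\tfrac14\|p-p'\|_1^2\big)^{1/2}\le e^{-\|p-p'\|_1^2/8}.$$

For each $\theta$, the integrand is therefore a supermartingale in $N$ that starts at 1. The claim follows from Fubini's theorem and Markov's inequality. □

*Proof of Theorem 2.2.* By Lemma 4.2, the Borel–Cantelli lemma and Assumption 2.1 (2), $\ell_N$ satisfies (6) for all large $N$, with a random $\gamma>0$ that does not depend on $N$. Apply Lemma 4.1. □

## 5. Stability of the Transition Density

In this section constants depend only on $K$, and $D$ is any integer larger than such a constant. Let $\mathcal A_D$ be the set of pairs $\mathbf a=(\rho,\beta)$ of complex Borel functions that equal $(1,0)$ outside $[-D,D]$ and satisfy

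$$(4K)^{-1}\le|\rho|\le4K,\qquad|\arg\rho|\le\pi/24,\qquad|\beta|\le4KD.$$

For a bounded function $e$ supported in $[-D,D]$, put

$$\|e\|_*=\sup_x\Big|\int_{-\infty}^xe\Big|.$$

For pairs, we add the two norms. If $\chi$ has bounded variation and vanishes at infinity, integration by parts gives

$$\Big|\int e\chi\Big|\le\|e\|_*\operatorname{Var}(\chi). \tag{8}$$

### 5.1. The resolvent and short times

**Lemma 5.1.** *There is $C_0$ with the following property. Let $\mathbf a\in\mathcal A_D$, $|\arg\lambda|\le3\pi/4$ and $k^2:=|\lambda|\ge C_0D^2$. Then $-u''-\beta u'+\lambda\rho u=\delta_z$ has a unique solution $G_\lambda(\cdot,z)\in H^1(\mathbb R)$, and off the diagonal*

$$k|G_\lambda|+|\partial_yG_\lambda|+|\partial_zG_\lambda|+k^{-1}|\partial_y^2G_\lambda|\le Ce^{-ck|y-z|}\quad\text{a.e.} \tag{9}$$

*If $\tilde G_\lambda$ corresponds to $\tilde{\mathbf a}\in\mathcal A_D$, then*

$$|\tilde G_\lambda-G_\lambda|(y,z)\le C\|\tilde{\mathbf a}-\mathbf a\|_*\,e^{-ck|y-z|}. \tag{10}$$

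*Proof.* Let $\mathcal E(u,v)=\int(u'\bar v'-\beta u'\bar v+\lambda\rho u\bar v)$ and $\|u\|_k^2=\|u'\|_2^2+k^2\|u\|_2^2$. Put $\vartheta=\frac12\arg\lambda$. The numbers $e^{-i\vartheta}$ and $e^{-i\vartheta}\lambda\rho$ have arguments of modulus at most $5\pi/12$. Also $|\beta|/k\le4KC_0^{-1/2}$. For large $C_0$, therefore,

$$\operatorname{Re}\,e^{-i\vartheta}\mathcal E(u,u)\ge c\|u\|_k^2 .$$

The Lax–Milgram theorem gives existence and uniqueness.

For the decay we use exponential weights, as in [7]. Let $u=G_\lambda(\cdot,z)$, $w(x)=\varepsilon k\min(|x-z|,m)$ and $U=e^wu$. Then $\mathcal E(u,e^{2w}u)=\overline{U(z)}$, and the left side differs from $\mathcal E(U,U)$ by at most $C\varepsilon\|U\|_k^2$. For a small $\varepsilon$, which does not depend on $C_0$, we obtain

$$k\|U\|_\infty^2\le\|U\|_k^2\le C\|U\|_\infty .$$

Letting $m\to\infty$ proves the bound on $G_\lambda$.

On an interval $I$ of length $1/k$ that does not have $z$ in its interior,

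$$\sup_I|u'|\le2k\sup_I|u|+\int_I|u''|\le Ck\sup_I|u|+\tfrac12\sup_I|u'|.$$

This bounds $\partial_yG_\lambda$, and the equation then bounds $\partial_y^2G_\lambda$.

Let $u_\pm$ solve the homogeneous equation, with $u_\pm(x)=e^{-\sqrt\lambda(\pm x-D)}$ for $\pm x\ge D$. Their Wronskian $\mathcal W=u_-'u_+-u_-u_+'$ is nonzero by uniqueness, and

$$G_\lambda(y,z)=\frac{u_-(y\wedge z)\,u_+(y\vee z)}{\mathcal W(z)},\qquad\mathcal W'=-\beta\mathcal W. \tag{11}$$

Hence $G_\lambda(y,z)=\exp(\int_y^z\beta)\,G_\lambda(z,y)$. After enlarging $C_0$, this gives the bound on $\partial_zG_\lambda$.

Finally, with $\tilde u=\tilde G_\lambda(\cdot,z)$, the resolvent identity reads

$$(\tilde G_\lambda-G_\lambda)(y,z)=\int G_\lambda(y,x)\big[(\tilde\beta-\beta)\tilde u'-\lambda(\tilde\rho-\rho)\tilde u\big](x)\,dx .$$

By (9), and because $\tilde u'$ has a jump of size 1 at $z$, the functions $G_\lambda(y,\cdot)\tilde u'$ and $\lambda G_\lambda(y,\cdot)\tilde u$ have variation at most $Ce^{-ck|y-z|}$. Now (8) gives (10). □

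For $\Lambda\ge2C_0D^2$, let $\Gamma_\Lambda$ be the upward oriented contour formed by the arc $\{|\lambda|=\Lambda,\ |\arg\lambda|\le2\pi/3\}$ and the rays $\{|\lambda|\ge\Lambda,\ \arg\lambda=\pm2\pi/3\}$. Define

$$q_t[\mathbf a](y,z)=\frac1{2\pi i}\int_{\Gamma_\Lambda}e^{\lambda t}G_\lambda(y,z)\,d\lambda. \tag{12}$$

By (9), the operator $L=\rho^{-1}(\partial^2+\beta\partial)$ is sectorial in $L^2$, and $q_t(y,z)\rho(z)$ is the kernel of $e^{tL}$. The function $q_t$ is continuous, so the Chapman–Kolmogorov equation holds at every point. For real $\mathbf a$, this kernel is the transition density of the diffusion generated by $L$. By (11), $q_t$ is holomorphic along complex lines of coefficients inside $\mathcal A_D$.

For $t\le D^{-2}$, take $\Lambda=2C_0/t+\varepsilon^2|y-z|^2/t^2$ with $\varepsilon$ small. On the contour, $k\ge t^{-1/2}$ and $k\ge\varepsilon|y-z|/t$, while $\int|e^{\lambda t}||d\lambda|\le Ct^{-1}e^{2\Lambda t}$. Thus, with $\varphi_t(x)=t^{-1/2}e^{-c_0x^2/t}$ for a suitable $c_0>0$, Lemma 5.1 gives

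$$|q_t|+\sqrt t\,|\partial_yq_t|+\sqrt t\,|\partial_zq_t|\le C\varphi_t(y-z),\qquad|\tilde q_t-q_t|\le C\,\frac{\|\tilde{\mathbf a}-\mathbf a\|_*}{\sqrt t}\,\varphi_t(y-z). \tag{13}$$

Now let $\mathbf a$ be real. We use Aronson's lower bound [2, Theorem 7]. If $\alpha>0$ and $\alpha,1/\alpha,\alpha_1$ are bounded and measurable, the fundamental solution of $\partial_tu=\partial(\alpha\partial u)+\alpha_1\partial u$ is at least $ct^{-1/2}e^{-C|y-z|^2/t}$ for $t\le1$. The constants depend only on the bounds.

In the variable $\xi=D\int_0^x\rho$, we have $L=D^2(\partial_\xi\rho\,\partial_\xi+D^{-1}\beta\,\partial_\xi)$. So Aronson's bound holds for $q_t$ when $t\le D^{-2}$. In particular, there is an integer $A\ge2$, depending only on $K$, such that

$$\varphi_t(y-z)\le Cq_{At}(y,z)\quad\text{whenever }At\le D^{-2}. \tag{14}$$

By (13) and the Markov property, we also have

$$q_t(y,z)\le CD\quad\text{if }t\ge D^{-2}\text{ or }|y-z|\ge1. \tag{15}$$

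### 5.2. Comparison of nearby times

**Lemma 5.2.** *Let $\mathbf a\in\mathcal A_D$ be real, and let $|y|,|z|\le D/2$.*

(i) *The kernel $q^\circ$ of the process killed on leaving $(-D,D)$ satisfies $q_1^\circ(y,z)\ge e^{-CD^2}$.*

(ii) *Put $\tau=D^{-6}$. There is $C_1\ge1$ such that $q_{1+l\tau}(y,z)\le C_1^{l+1}q_1(y,z)$ for all integers $l\ge0$.*

*Proof.* (i) Let $t=D^{-2}$, $|x|,|x'|\le D/2+1$ and $|x-x'|\le2/D$. The strong Markov property, Aronson's bound and (13) give

$$q_t^\circ(x,x')\ge q_t(x,x')-\sup_{u\le t}\max_\pm q_u(\pm D,x')\ge cD-C\ge cD/2 .$$

Apply the Chapman–Kolmogorov equation with $D^2$ steps. Restrict the intermediate points to intervals of length $1/D$, centred at equally spaced points between $y$ and $z$. This proves (i).

(ii) Put $F(t)=q_t(y,z)$. By (13) and (14), $q_u\le Cq_{Au}$ when $Au\le D^{-2}$. Composing with $q_{1-Au}$ gives $F(1-(A-1)u)\le CF(1)$. Hence

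$$0\le F\le CF(1)\quad\text{on }[1-\tau_0,1],\qquad\tau_0=D^{-2}/2 .$$

By (12), $F$ is holomorphic and bounded by $e^{CD^2}$ on the disc $|t-1|\le1/4$. By (i), $F(1)\ge e^{-CD^2}$. So a Taylor polynomial $P$ of degree $m\le CD^2$ satisfies $|F-P|\le F(1)$ on $|t-1|\le1/8$.

The extremal property of the Chebyshev polynomial $T_m$ now gives, for $v\ge0$,

$$|P(1+v)|\le CF(1)\,T_m(1+2v/\tau_0)\le CF(1)\,e^{2m\sqrt{v/\tau_0}} .$$

Thus $F(1+v)\le CF(1)e^{CD^3\sqrt v}$ for $v\le1/8$. For $v>1/8$, the same bound follows from (15) and (i). Take $v=l\tau$. □

### 5.3. The relative error

**Proposition 5.3.** *Let $\mathbf a,\tilde{\mathbf a}\in\mathcal A_D$, with $\mathbf a$ real and $\eta:=\|\tilde{\mathbf a}-\mathbf a\|_*\le D^{-9}$. Then, for $|y|,|z|\le D/2$,*

$$\left|\frac{q_1[\tilde{\mathbf a}](y,z)}{q_1[\mathbf a](y,z)}-1\right|\le CD^9\eta .$$

*Proof.* Put $J=D^6$, $\tau=1/J$ and $\varepsilon=\eta/\sqrt\tau=D^3\eta$. Let $\mathcal T$ and $\tilde{\mathcal T}$ be the operators with kernels $q_\tau\rho$ and $\tilde q_\tau\tilde\rho$. The operator $\mathcal T$ is Markov. Write

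$$u_j=q_{j\tau}(\cdot,z),\qquad\tilde u_j=\tilde q_{j\tau}(\cdot,z),\qquad d_j=\tilde u_j-u_j .$$

Split $\tilde q_\tau\tilde\rho-q_\tau\rho=(\tilde q_\tau-q_\tau)\tilde\rho+q_\tau(\tilde\rho-\rho)$, and use (8) on the second term. For bounded Lipschitz $u$, (13) gives

$$|(\tilde{\mathcal T}-\mathcal T)u|\le C\varepsilon\,\varphi_\tau*(|u|+\sqrt\tau|u'|),\qquad|\tilde{\mathcal T}u|+\sqrt\tau|(\tilde{\mathcal T}u)'|\le C\varphi_\tau*|u| .$$

By (14), $\varphi_\tau*|u|\le C\mathcal T^A|u|$. Using (13) once more for $j=1$, we obtain

$$|d_1|\le C\varepsilon u_A,\qquad|(\tilde{\mathcal T}-\mathcal T)\tilde u_1|\le C\varepsilon u_{2A},$$

$$|(\tilde{\mathcal T}-\mathcal T)\tilde u_j|\le C\varepsilon\,\mathcal T^{2A}(u_{j-1}+|d_{j-1}|)\quad(j\ge2).$$

For $1\le j\le J$, define the finite numbers

$$m_j=\sup_{l\ge0}\frac{(\mathcal T^{J-j+l}|d_j|)(y)}{C_1^l\,q_1(y,z)} .$$

We have $d_{j+1}=\mathcal Td_j+(\tilde{\mathcal T}-\mathcal T)\tilde u_j$ and $\mathcal T^iu_j=u_{i+j}$. Apply Lemma 5.2 (ii), noting that

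$$J-j-1+l+2A=J-(j-1)+(l+2A-2).$$

This gives

$$m_1\le C\varepsilon,\qquad m_2\le m_1+C\varepsilon,\qquad m_{j+1}\le m_j+C\varepsilon(1+m_{j-1}).$$

Therefore $1+m_J\le(1+C\varepsilon)^J$. Since $J\varepsilon=D^9\eta\le1$, we get $m_J\le CD^9\eta$. The term $l=0$ in $m_J$ is the quantity to be bounded. □

Call a real family $(\mathbf a_\theta)\subset\mathcal A_D$ *$H$-regular*, where $H\ge1$, if $(2K)^{-1}\le\rho_\theta\le2K$, $|\beta_\theta|\le3KD$, and $\theta\mapsto\mathbf a_\theta$ is differentiable in the supremum norm with $\|\partial_\theta\mathbf a_\theta\|_\infty\le H$.

**Corollary 5.4.** *Let $(\mathbf a_\theta)$ and $(\hat{\mathbf a}_\theta)$ be $H$-regular. Suppose that, for some $\eta>0$,*

$$\|\hat{\mathbf a}_\theta-\mathbf a_\theta\|_*+\|\partial_\theta(\hat{\mathbf a}_\theta-\mathbf a_\theta)\|_*\le\eta .$$

*Then, on $[-D/2,D/2]^2$,*

$$|\partial_\theta\ln q_1[\mathbf a_\theta]|\le CHD^{10},\qquad\big|\partial_\theta\ln q_1[\hat{\mathbf a}_\theta]-\partial_\theta\ln q_1[\mathbf a_\theta]\big|\le CHD^{19}\eta\ln(2+1/\eta).$$

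*Proof.* Fix $\theta,y,z$, and put $r_0=c/(HD^{10})$ with $c$ small. Since $\|e\|_*\le CD\|e\|_\infty$, Proposition 5.3 shows that

$$\phi(w)=\operatorname{Log}\big(q_1[\mathbf a_\theta+w\partial_\theta\mathbf a_\theta]/q_1[\mathbf a_\theta]\big)$$

is holomorphic and bounded by 1 for $|w|\le r_0$. For real $w\to0$, we have $\|\mathbf a_{\theta+w}-\mathbf a_\theta-w\partial_\theta\mathbf a_\theta\|_*=o(w)$. The same proposition then gives $\partial_\theta\ln q_1[\mathbf a_\theta]=\phi'(0)$. Cauchy's estimate proves the first bound, which implies the second if $D^9\eta\ge c$.

Otherwise, define $\hat\phi$ from $\hat{\mathbf a}$ in the same way. For real $w\in[-r_0,r_0]$, Proposition 5.3 gives $|\hat\phi(w)-\phi(w)|\le CD^9\eta$. Let $P$ be the Taylor polynomial of $\hat\phi-\phi$ of degree $m=\lceil\log_2(2+1/\eta)\rceil$. Its error on $|w|\le r_0/2$ is at most $2\eta$. Bernstein's inequality for polynomials on $[-r_0/2,r_0/2]$ therefore gives $|P'(0)|\le Cm D^9\eta/r_0$. □

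### 5.4. Localization

Let $\mathbf a_\theta^k$ equal $(\rho_\theta,\beta_\theta)$ on $[-k,k]$ and $(1,0)$ elsewhere.

**Lemma 5.5.** *Under Assumption 3.1 (1), the transition density has a version $p_\theta(y,z)=q_\theta(y,z)\rho_\theta(z)$, with $q_\theta$ positive and continuous. For large integers $R$ and $D=R^2$,*

$$|\ln q_\theta-\ln q_1[\mathbf a_\theta^D]|\le e^{-D}\quad\text{on }[-R,R]^2 .$$

*Proof.* Let $|y|,|z|\le R$ and $k\ge D$. By Gronwall's lemma and the exponential martingale inequality, the process started at $y$ leaves $(-k,k)$ before time 1 with probability at most $2e^{-ck^2}$. The processes with coefficients $\mathbf a_\theta^k$ and $\mathbf a_\theta^{k+1}$ have the same law up to this exit. The strong Markov property and (15) give

$$|q_1[\mathbf a_\theta^{k+1}]-q_1[\mathbf a_\theta^k]|(y,z)\le Cke^{-ck^2}.$$

Thus $q_1[\mathbf a_\theta^k]$ converges locally uniformly to a continuous $q_\theta$, and $q_\theta\rho_\theta$ is the transition density. Moreover, $|q_\theta-q_1[\mathbf a^D_\theta]|\le e^{-cD^2}$ on $[-R,R]^2$.

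All these kernels dominate the kernel killed at $\pm2R$. By Lemma 5.2 (i), applied to $\mathbf a_\theta^{2R}\in\mathcal A_{2R}$, that kernel is at least $e^{-CR^2}=e^{-CD}$. The claim follows. □

## 6. Main Theorem: the Tuning and its Optimality

### 6.1. Proof of Theorem 3.2

We write $x\lesssim x'$ if $x\le(\ln N)^\kappa x'$ for large $N$, for some $\kappa=\kappa(s,K,\nu)$. We work on the event $\max_i|Y_i|\le R$.

*Step 1: interpolation.* Let $g$ be $\rho_\theta$, $\beta_\theta$, $\ln\rho_\theta$, or the first $\theta$-derivative of one of these. By Taylor's formula, on $[-D,D]$,

$$|g-\mathcal Ig|+|\hat g-g|\lesssim n^{-s}. \tag{16}$$

The maps $g\mapsto\mathcal Ig$ and $g\mapsto\hat g$ are linear, bounded in the supremum norm, and commute with $\partial_\theta$. It follows that $(\mathbf a_\theta^D)$ and $(\hat{\mathbf a}_\theta)$ are $H$-regular with $H\lesssim1$. The required bounds on $\hat\rho_\theta$ and $\hat\beta_\theta$ follow from (16) if $s\ge1$, and from $\hat g=g(U_j)$ if $s<1$.

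*Step 2: cancellation.* The integrals of $\hat g-g$ over the cells are independent, centred and $\lesssim n^{-s-1}$. Given the data, put $e_\theta=\partial_\theta(\ln\rho_\theta-\mathcal I\ln\rho_\theta)$. The variables $e_\theta(Y_{I_j})$ are then independent, are $\lesssim n^{-s}$, and have mean $N^{-1}\sum_ie_\theta(Y_i)$.

By Hoeffding's inequality, a sum of at most $n$ independent centred variables bounded by $B$ exceeds $B\sqrt n\ln N$ in modulus with probability at most $2e^{-(\ln N)^2/2}$. Apply this to every partial sum over the cells and to the subsample, for each $\theta$ in a grid of mesh $n^{-s-1}$. The number of events is polynomial in $N$.

An incomplete cell contributes $\lesssim n^{-s-1}$. So does moving $\theta$ off the grid, by the bounds on the $\theta$-derivatives. Hence, outside an event of probability $N^{-2}$ and for all $\theta$,

$$\|\hat{\mathbf a}_\theta-\mathbf a^D_\theta\|_*+\|\partial_\theta(\hat{\mathbf a}_\theta-\mathbf a^D_\theta)\|_*+\Big|\frac1n\sum_{j=1}^ne_\theta(Y_{I_j})-\frac1N\sum_{i=1}^Ne_\theta(Y_i)\Big|\lesssim n^{-s-1/2}. \tag{17}$$

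*Step 3: the likelihood.* Put

$$\ell_N^D(\theta)=\sum_{i=1}^N\big[\ln q_1[\mathbf a_\theta^D](Y_{i-1},Y_i)+\ln\rho_\theta(Y_i)\big].$$

Lemma 5.5 gives $|\ell_N-\ell_N^D|\le Ne^{-D}$, which is smaller than any fixed power of $1/N$ for large $N$. Corollary 5.4 and (17) give

$$|\partial_\theta\ell_N^D|\lesssim N,\qquad|\partial_\theta(\hat\ell_N-\ell_N^D)|\lesssim Nn^{-s-1/2}.$$

Thus $\ell_N$ satisfies (2), and $\hat\ell_N-\ell_N$ satisfies (3) with $\delta\lesssim n^{-s-1/2}$. In particular, $\delta\le1$ for large $N$.

The Borel–Cantelli lemma and Theorem 2.2 prove (5), with one more factor $\ln N$ absorbing $\Xi$. The uniform assertion follows in the same way from Lemmas 4.1 and 4.2.

Finally, Lemma 7.1 computes each $q_1[\hat{\mathbf a}_\theta](Y_{i-1},Y_i)$ with relative error at most $e^{-D}$, at the stated cost. This changes $\hat\ell_N$ by $O(Ne^{-D})$, so (3) is preserved. □

*Proof of Corollary 3.3.* For (i), apply Theorem 3.2 with $\nu=2s+2$ and $\kappa'=2\kappa+1$. The bound on $E_N[f]-f(\theta_0)$ comes from Theorem 2.2.

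For (ii), we may assume $\epsilon<1$. Take $n=\lceil N^{\epsilon/2}\rceil$, and take $s$ so large that both bounds in (5) are $O(N^{-a})$. At each state read by the estimator, replace $\rho_\theta,\beta_\theta,\ln\rho_\theta$ by their Chebyshev interpolants in $\theta$ at $\lceil N^{\epsilon/2}\rceil$ nodes. By smoothness, the errors in $C^1(\Theta)$ are smaller than any fixed power of $1/N$, uniformly on $[-D,D]$. The family $(\hat{\mathbf a}_\theta)$ remains $H$-regular, and the estimates of Step 3 are unchanged. □

### 6.2. Proof of Theorem 3.4

Constants may now depend on $s$ and $\nu$.

*Step 1: the class $\mathcal F_s$.* Assumption 3.1 holds with a common $K$. The process stays within a bounded distance of an Ornstein–Uhlenbeck process, so $P(\max_{i\le N}|Y_i|>R)\le N^{-2}$ for large $N$, uniformly over the class.

We check identifiability on the larger interval $\Theta'=[-2\epsilon_0,2\epsilon_0]$. Under the law $E^0$ of $dX=-Xdt+dW$ started at $y$, put $V=X_1-y/e=\int_0^1e^{t-1}dW_t$. Let $M_\theta$ be the Girsanov density for the additional drift $\theta+v$. Uniformly in $y$,

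$$\partial_\theta E^0[M_\theta\sin V]=E^0\Big[M_\theta\sin V\Big(W_1-\int_0^1(\theta+v(X_t))dt\Big)\Big]=E^0[W_1\sin V]+O(\epsilon_0).$$

Here $E^0[W_1\sin V]=\mathrm{Cov}(W_1,V)\,E^0[\cos V]>0$. For small $\epsilon_0$, Assumption 2.1 (2) therefore holds on $\Theta'$ with a constant $c_1>0$.

*Step 2: a random model.* Put

$$J=\big\lceil(\ln N)^{90}(n\vee N^{1/(2s+1)})\big\rceil,\qquad\alpha=\frac{J^{-s}}{\ln N},\qquad u=\frac{\alpha}{10\sqrt n}.$$

Choose smooth 1-periodic functions $\psi_1,\dots,\psi_J\ge0$ with sum 1, where $\psi_j$ vanishes at distance $1/J$ or more from $j/J+\mathbb Z$ and $\|\sum a_j\psi_j\|_{s,1}\le CJ^s\max|a_j|$. At most two of them are nonzero at any point.

Let $\theta_0,\xi_1,\dots,\xi_J$ be independent $\mathcal N(0,\alpha^2)$ variables, and set

$$\omega_j=\xi_j-\theta_0,\qquad v=\sum_j\omega_j\psi_j .$$

The observed path $X$ on $[0,N]$ then has drift $-x+\sum\xi_j\psi_j(x)$. Let $P$ be the joint law of $(\theta_0,\omega,X)$ and the seed. We extend the method measurably to models outside $\mathcal F_s$.

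Take as reference measure the product of Lebesgue measure, the Ornstein–Uhlenbeck law and the law of the seed. The log-density of $P$ is

$$\Psi=\text{const}-\frac{\theta_0^2+\sum\xi_j^2}{2\alpha^2}+\sum_j\xi_j\int_0^N\psi_j(X_t)(dX_t+X_tdt)-\frac12\int_0^N\Big(\sum_j\xi_j\psi_j(X_t)\Big)^2dt .$$

*Step 3: a shift that the method cannot see.* Let $Q$ be the set of $j$ such that $\psi_j(x_k)\ne0$ for some chosen state $x_k$. Then $|Q|\le2n$. Define

$$\Phi_u(\theta_0,\omega,X)=(\theta_0+u,\ \omega-u\mathbf 1_{Q^c},\ X),$$

leaving the seed fixed. By induction on $k$, the method chooses the same states and receives the same answers after this shift. So $Q$ and $\hat T$ are unchanged.

The map $\Phi_u$ is thus a translation on each invariant set $\{Q=Q_0\}$. It has inverse $\Phi_{-u}$ and preserves the reference measure. It sends $\xi$ to $\xi+u\mathbf 1_Q$. Since $\Psi$ is quadratic in $(\theta_0,\xi)$,

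$$2\Psi-\Psi\circ\Phi_u-\Psi\circ\Phi_{-u}=u^2\Big[\frac{1+|Q|}{\alpha^2}+\int_0^N\Big(\sum_{j\in Q}\psi_j(X_t)\Big)^2dt\Big]. \tag{18}$$

The last integral is at most $2n\sum_{i<N}\max_j\int_i^{i+1}\psi_j(X_t)dt$. We bound its expectation.

For the Ornstein–Uhlenbeck process from any starting point, $E^0\psi_j(X_t)\le C/(J\sqrt t)$ when $t\le1$. Khas'minskii's lemma gives $E^0\exp(cJ\int_0^1\psi_j(X_t)dt)\le2$. Hence $\max_j\int_0^1\psi_j(X_t)dt$ has $L^2$ norm at most $CJ^{-1}\ln J$.

Given $\xi$, the Girsanov density on a unit interval has $L^2$ norm at most $\exp(\frac12\max\xi_j^2)$. By Jensen's inequality, this has expectation at most $(\sqrt2J)^{2\alpha^2}\le C$. By the Markov property and the Cauchy–Schwarz inequality, the expectation of (18) is at most

$$\frac1{100}\Big(3+C\alpha^2\frac{N\ln J}J\Big)\le0.04$$

for large $N$, because $\alpha^2N/J\le(\ln N)^{-2}$.

The expectations of $\Psi-\Psi\circ\Phi_{u}$ and $\Psi-\Psi\circ\Phi_{-u}$ are Kullback–Leibler divergences, so both are nonnegative. Each is therefore at most $0.04$, and Pinsker's inequality gives

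$$|P(B)-P(\Phi_uB)|\le0.15\quad\text{for every event }B. \tag{19}$$

*Step 4: the shift moves the posterior mean.* Let $\ell^\omega$ and $T(\omega)$ be the log-likelihood and the posterior mean in the model given by $\omega$, for the fixed data. Let $\mathcal G$ be the event on which:

* $|\theta_0|$ and all $|\xi_j|$ are at most $\alpha(\ln N)^{2/3}$;
* $\max_i|Y_i|\le R$;
* $\ell^\omega$ satisfies (6) on $\Theta'$, with $\gamma=c_1^2/8$.

By Step 1 and Lemma 4.2, $P(\mathcal G)\to1$, uniformly in $n$. For large $N$, on $\mathcal G$ the model belongs to $\mathcal F_s$ and $|\theta_0|\le\epsilon_0/4$. Also $\ell^\omega$ satisfies (2) on $\Theta'$, as in Section 6.1.

First let $\omega^-=\omega-u\mathbf 1$. Since $\sum\psi_j=1$, we have $\ell^{\omega^-}(\theta)=\ell^\omega(\theta-u)$. So $T(\omega^-)-u$ and $T(\omega)$ are the means of the posterior on $\Theta'$ conditioned on $\Theta-u$ and on $\Theta$, respectively. By (7) with $\delta=0$, both sets have posterior mass at least $1-e^{-cN}$. Hence

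$$|T(\omega^-)-u-T(\omega)|\le Ce^{-cN}.$$

Next let $\omega'=\omega-u\mathbf 1_{Q^c}=\omega^-+u\mathbf 1_Q$. The truncated coefficients for $\omega'$ and $\omega^-$ have the same $\theta$-derivative, and they differ by at most $CDun/J$ in $\|\cdot\|_*$. By Corollary 5.4 and Lemma 5.5, $\ell^{\omega'}-\ell^{\omega^-}$ satisfies (3) with

$$\delta=CD^{20}(\ln N)\,un/J\le C(\ln N)^{81}un/J .$$

Apply Lemma 4.1 to $\ell^{\omega^-}$ on $\Theta$, with centre $\theta_0+u$. It gives

$$|T(\omega')-T(\omega^-)|\le C(\ln N)^{82}un/J\le u/4 .$$

These estimates are deterministic, so it does not matter that $Q$ depends on the data. We conclude that $T(\omega')\ge T(\omega)+u/2$ on $\mathcal G$.

*Step 5: conclusion.* Let $S=\{|\hat T-T(\omega)|<u/4\}$. On $\mathcal G$, the map $\Phi_u$ fixes $\hat T$ and moves $T$ by at least $u/2$. So $\Phi_u(S\cap\mathcal G)$ is disjoint from $S$. By (19),

$$P(S\cap\mathcal G)-0.15\le1-P(S).$$

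Thus $P(S)\le0.575+o(1)$, and $P(S^c\cap\mathcal G)\ge1/3$ for large $N$. Conditioning on $(\theta_0,\omega)$ gives an admissible model and parameter under which $S^c$ has probability at least $1/3$. The size of $u/4$ is as claimed.

The target $\theta_0$ is moved by exactly $u$, so the same argument proves the last assertion. □

## 7. Appendix: Computing the Approximate Density

**Lemma 7.1.** *Let $\mathbf a\in\mathcal A_D$ be real and polynomial of degree at most $\lfloor s\rfloor$ on each of $n$ equal cells of $[-D,D]$. For large $D$, the values of $q_1[\mathbf a]$ at $N$ points of $[-D/2,D/2]^2$ can be computed with relative error at most $e^{-D}$ in $(N+n)D^C$ operations, where $C=C(s,K)$.*

*Proof.* By Lemma 5.2 (i), an absolute error $e^{-D^3}$ suffices. Use (12) with $\Lambda=2C_0D^2$. By (9), discarding $|\lambda|>D^4$ costs at most $Ce^{-D^4/2}$.

Divide the remaining arc and segments into $O(D^4)$ pieces of length at most 1. Within distance 2 of the contour, the integrand is holomorphic and bounded by $e^{CD^2}$. On each piece, use the Clenshaw–Curtis rule with $D^4$ nodes, in arc length. This rule has positive weights and is exact for polynomials of degree below $D^4$. By Taylor approximation, the total error is at most $e^{CD^2}2^{-D^4}$. It remains to compute $G_\lambda$ with error $e^{-D^4}$ at $O(D^8)$ nodes.

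We use (11). The vectors $(u_\pm,u_\pm')$ solve a linear system on $[-D,D]$ whose matrix has norm at most $CD^4$, so they are bounded by $e^{CD^5}$. After $m=D^7$ Picard iterations, their error is at most

$$e^{CD^5}(CD^5)^m/m!\le e^{-D^7}.$$

The iterates are piecewise polynomials of degree at most $(\lfloor s\rfloor+1)m$. They are obtained exactly in $nD^C$ operations, and each evaluation takes $D^C$ operations.

Finally, $1/\mathcal W(D)=G_\lambda(-D,D)$ is bounded by (9), and $\mathcal W'=-\beta\mathcal W$. Hence $|\mathcal W|\ge e^{-CD^2}$ on $[-D,D]$. The quotient in (11) is therefore obtained with error at most $e^{-D^6}$. Taking the real part of the quadrature sum completes the computation. □
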